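# Minimaxity of *L*- and *R*-estimators of location: criteria based on the least informative distribution

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, L- and R-estimators, minimax variance, Fisher information, Chernoff–Savage inequality, Hellinger neighbourhood.

*AMS subject classifications:* Primary 62F35, secondary 62F12.

## ABSTRACT

Let $F_0$, with an everywhere positive density $f_0$ and score $\psi=-f_0'/f_0$, minimize Fisher information in a convex class of symmetric distributions with finite information. Wiens (1990) proved that the R-estimator efficient at $F_0$ has minimax variance if $\psi$ is nondecreasing and the quantile functions of the class satisfy a further inequality. We prove a more general theorem, in which the condition on the class disappears when $\psi'>0$ and $|\psi''|\le\psi'\{\psi+f_0/(F_0-\frac12)\}$ on $(0,\infty)$. This bound cannot be multiplied by any constant exceeding one. For three times continuously differentiable $\psi$, we give a necessary and sufficient condition for R-estimation to be minimax against small, compactly supported perturbations. For such $\psi$, only a normal $F_0$ gives an L-estimator which is minimax in every convex class in which $F_0$ is least informative. As applications, R-estimation is minimax under a bound on an absolute moment of any positive order, while no R-estimator with fixed scores attains Huber's bound in a proper Hellinger neighbourhood of the normal.

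## 1. INTRODUCTION AND SUMMARY

Suppose that $\theta$ is to be estimated from a sample from $F(x-\theta)$. Throughout, **every distribution $F$ is symmetric about zero and has finite Fisher information $I(F)$**. Its density $f$ is then bounded and absolutely continuous. Put
$$\psi_F=-f'/f,\qquad q_F=f\circ F^{-1},\qquad J_F=\psi_F\circ F^{-1}=-q_F'.$$
An R-estimator with scores $J\in L^2(0,1)$, odd about $\frac12$, and an L-estimator with symmetric weights $m$ of integral one, have asymptotic variances
$$V_R(J,F)=\frac{\int_0^1J^2\,du}{\left(\int_0^1JJ_F\,du\right)^2},\qquad V_L(m,F)=\int\Big\{\int_0^x m(F(y))\,dy\Big\}^2dF(x).\tag{1.1}$$
See Hájek and Šidák (1967) and Huber (1981) for conditions ensuring asymptotic normality. Our results concern the functionals (1.1), with $J$ and $m$ fixed in advance of the data.

Let $F_0$ minimize $I(F)$ in a convex class $\mathcal F$. Write $I_0,\psi,q_0,J_0$ for $I(F_0),\psi_{F_0},q_{F_0},J_{F_0}$. We assume throughout that $f_0>0$ on the whole line, that $\psi$ is locally absolutely continuous, and that $\psi'f_0$ is integrable. Its integral is then $I_0$. We call $F_0$ *smooth* if also $\psi\in C^3(0,\infty)$.

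The estimators efficient at $F_0$ use $J_0$ and $m_0=\psi'\circ F_0^{-1}/I_0$. Denote their variances by $V_R(F)$ and $V_L(F)$, so that
$$V_R(F)=I_0/D(F)^2,\qquad D(F)=\int_0^1J_0J_F\,du .$$
They have the *saddle-point property* in $\mathcal F$ if, respectively,
$$\sup_{\mathcal F}V_R(F)=1/I_0,\qquad \sup_{\mathcal F}V_L(F)=1/I_0.\tag{1.2}$$
They are then minimax, and attain the bound which Huber (1964) established for M-estimators.

Define
$$L_0=2\psi'-\psi^2,\qquad P=\psi'f_0,\qquad K_0=P\circ F_0^{-1},\qquad v_0=F_0-\tfrac12,\qquad \Lambda=\psi+f_0/v_0 .$$
Where the derivatives exist,
$$P'=\tfrac12L_0'f_0,\qquad K_0'\circ F_0=\tfrac12L_0'.\tag{1.3}$$
Apart from a factor $I_0$, the functions $L_0$ and $K_0$ are those of Wiens (1990). His Theorems 2.1 and 2.2 show that
$$\int_0^1K_0\,dF^{-1}\le I_0\quad\text{for all }F\in\mathcal F\tag{1.4}$$
is necessary for L-estimation to satisfy (1.2), and is sufficient for R-estimation when $\psi$ is nondecreasing. These theorems unify results of Jaeckel (1971), Sacks and Ylvisaker (1972), Collins (1983), and Collins and Wiens (1989) for contamination, Kolmogorov and Lévy neighbourhoods.

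Huber's theorem for M-estimators needs no analogue of (1.4), and we ask when L- and R-estimators can also do without it. The largest convex class in which $F_0$ is least informative is
$$\mathcal F^*=\Big\{F:\ \int\psi^2dF<\infty,\ \int(2\psi\psi_F-\psi^2)\,dF\ge I_0\Big\}.$$
We call the saddle-point property *universal* if it holds in $\mathcal F^*$. We say that it holds *locally* if, whenever $0<a<b<\infty$, it holds for some $\delta>0$ in
$$\{F\in\mathcal F^*:\ F=F_0\text{ on }[0,a]\cup[b,\infty),\ \sup|F-F_0|\le\delta\}.\tag{1.5}$$

For R-estimation, universality is known at the normal (Chernoff and Savage 1958; Gastwirth and Wolff 1968) and at the logistic (Wiens 1990, Example 3.3, where (1.4) fails). Sacks and Ylvisaker (1982) gave a counterexample, which Wiens (1990, Example 3.4) extended to scores that are constant in the tails. More recent work with the density-quantile function $q_F$ concerns relative efficiencies of rank procedures (Hallin, Swan and Verdebout 2013) and optimal monotone scores at a single distribution (Feng, Kao, Xu and Samworth 2024).

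Section 2 contains the following results.

* If $F_0$ is smooth and $\psi''(0+)=0$, then L-estimation has even the local property only when $F_0$ is normal (Theorem 2.1).
* For R-estimation with nondecreasing $\psi$, (1.4) is one member of a family of sufficient conditions (Theorem 2.2). In particular, the saddle-point property is universal if
$$\psi'>0\quad\text{and}\quad|\psi''|\le\Lambda\psi'\quad\text{on }(0,\infty).\tag{1.6}$$
* For smooth $F_0$, we give a necessary and sufficient condition for the local property of R-estimation (Theorem 2.3). It shows that (1.6) is sharp both at zero and at infinity (Corollary 2.4).
* Every smooth $F_0$ for which Wiens's theorem yields universality satisfies (1.6), and so do others (Theorem 2.5).

We do not obtain a necessary and sufficient condition for *universality* of R-estimation at every $F_0$. Our criteria do settle the question completely in the two families of Example 3.1. The remaining examples treat moment classes, Hellinger neighbourhoods, and the possible size of the failure.

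## 2. MAIN RESULTS

A *test function* is a function $w\in C^2_c(0,\infty)$, extended to be odd. For small $|t|$, $F_0+tw$ is then a symmetric distribution with finite information. Part (i) of the first lemma is Huber's variational condition.

**LEMMA 2.1.**

(i) *$F_0$ minimizes $I$ in a convex class $\mathcal F\ni F_0$ if and only if $\mathcal F\subseteq\mathcal F^*$.*

(ii) *If $\psi$ is nondecreasing and $\int\psi^2dF<\infty$, then $\int\psi'dF=\int\psi\psi_F\,dF<\infty$ and $D(F)=\int_0^1K_0q_Fq_0^{-2}\,du$.*

(iii) *If $F_0$ is smooth and $w=F-F_0$ vanishes on $[0,a]\cup[b,\infty)$, then $F\in\mathcal F^*$ if and only if*
$$\gamma(w):=\int_0^\infty L_0w'\,dx=-\int_0^\infty L_0'w\,dx\ge0 .$$

*Proof.* Sufficiency in (i) follows from $\psi_F^2\ge2\psi\psi_F-\psi^2$. For necessity put $f_t=(1-t)f_0+tf$. As $t\downarrow0$, the difference quotients of the convex function $t\mapsto f_t'^2/f_t$ decrease to $(2\psi\psi_F-\psi^2)f-\psi^2f_0$. By monotone convergence this limit has a nonnegative integral. Since $2\psi\psi_F\le\frac12\psi^2+2\psi_F^2$, we also get $\int\psi^2dF<\infty$.

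The other assertions are integrations by parts. The first in (ii) uses the integrability of $\psi f$. The second uses $J_0'=K_0/q_0^2$ and, for $u>\frac12$,
$$\{J_0(u)q_F(u)\}^2\le J_0(u)^2(1-u)\int_u^1J_F^2\le\int_u^1J_0^2\int_u^1J_F^2,$$
which tends to zero as $u\to1$. Q.E.D.

### 2.1. Minimax-Variance L-Estimation

The condition $\psi''(0+)=0$ below is automatic when $\psi$ is twice continuously differentiable at the origin.

**THEOREM 2.1.** *Let $F_0$ be smooth, with $\psi''(0+)=0$. For L-estimation the following are equivalent: the saddle-point property is universal; it holds locally; $F_0$ is normal.*

*Proof.* If $F_0=N(0,\sigma^2)$, then $V_L(F)=\int x^2dF$ and $\mathcal F^*=\{F:\int x^2dF\le\sigma^2\}$. The property is thus universal, hence also local.

Now assume the local property. For a test function $w$ put $F_t=F_0+tw$. Uniformly in $x\ge0$,
$$I_0\int_0^xm_0(F_t)\,dy=\psi+tY_1+t^2Y_2+o(t^2),$$
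where $Y_1(0)=Y_2(0)=0$, $Y_1'=\psi''w/f_0$ and $Y_2'=(\psi'''+\psi\psi'')w^2/(2f_0^2)$. Insert this in (1.1) and integrate by parts, using $\psi f_0=-f_0'$. This gives
$$\tfrac12I_0^2\{V_L(F_t)-V_L(F_0)\}=-t\gamma(w)+t^2\int_0^\infty\Big\{\frac{\psi'''-\psi\psi''}{f_0}\,w^2+Y_1^2f_0-2\psi'Y_1w\Big\}dx+o(t^2).$$

Suppose that $\psi'''-\psi\psi''>0$ at some $x_0>0$. If $w$ is supported within $\epsilon$ of $x_0$, then $\sup Y_1^2=O(\epsilon)\int w^2$. The last two terms of the integral therefore contribute $O(\epsilon)\int w^2$. For small $\epsilon$, the coefficient of $t^2$ is positive for every such $w\ne0$. Choosing one with $\gamma(w)=0$ contradicts the local property.

Hence $(\psi''f_0)'\le0$ on $(0,\infty)$, and $\psi''f_0$ starts from zero. If it were ever negative, then $\psi''\le-c<0$ from that point on, because $f_0$ is bounded. Then $\psi\to-\infty$ and $f_0$ would eventually increase, which is impossible. So $\psi$ is linear. Q.E.D.

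### 2.2. Minimax-Variance R-Estimation

Call $K_1:(\frac12,1)\to[0,\infty)$ *admissible* if
$$\frac{K_1(u)}{u-\frac12}\ \text{ is nonincreasing},\qquad \frac{(u-\frac12)K_1(u)}{q_0(u)^2}\ \text{ is nondecreasing}.\tag{2.1}$$
Such a function is either identically zero, or positive and locally Lipschitz. In the second case, logarithmic differentiation turns (2.1) into
$$-\frac1{v_0}-\frac{2\psi}{f_0}\le\frac{K_1'(F_0)}{K_1(F_0)}\le\frac1{v_0}\quad\text{a.e. on }(0,\infty).\tag{2.2}$$
When $\psi$ is twice differentiable on $(0,\infty)$, admissibility of $K_0$ is exactly (1.6).

**THEOREM 2.2.** *Let $\psi$ be nondecreasing. Write $K_0=K_1+K_2$ on $(\frac12,1)$, with $K_1$ admissible and $K_2\ge0$. Then every $F\in\mathcal F^*$ satisfies*
$$\frac{D(F)-I_0}{2}\ge-\int_0^\infty K_1'(F_0)\,(F-F_0)\,dx-\int_{1/2}^1K_2\,d(F^{-1}-F_0^{-1}).\tag{2.3}$$
*Thus R-estimation has the saddle-point property in $\mathcal F$ whenever the right side is nonnegative on $\mathcal F$.*

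*If $K_0$ itself is admissible, in particular if (1.6) holds, then*
$$D(F)\ge\tfrac12\Big(I_0+\int L_0\,dF\Big)\ge I_0\quad\text{for all }F\in\mathcal F^*.\tag{2.4}$$
*R-estimation is then minimax in every convex class in which $F_0$ is least informative.*

*Proof.* Put $v=F-\frac12$ and $w=F-F_0$. We first settle integrability. Since $f$ is bounded and $f_0(0)>0$, we have $v+|w|\le Cv_0$ on $(0,\infty)$. Also $|w|\le(1-F)+(1-F_0)$, and $\psi^2$ is integrable under $F$ and $F_0$. Therefore
$$\int_0^\infty P\,\frac{v+|w|}{v_0}\,dx<\infty,\qquad\int_0^\infty\psi\psi'|w|\,dx<\infty,\qquad\lim_{x\to\infty}\psi^2w=0.\tag{2.5}$$
By (2.2) and $K_1\le K_0$, we have $|K_1'(F_0)|\le P/v_0+2\psi\psi'$. So the first integral in (2.3) converges absolutely.

Lemma 2.1(ii) gives $D(F)/2=D_1(F)+D_2(F)$, where
$$D_i(F)=\int_{1/2}^1K_i\,q_F\,q_0^{-2}\,du .$$
We have $q_F/q_0^2\ge2/q_0-1/q_F$, and $du/q_F\le dF^{-1}$ as measures. Hence
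$$D_2(F)-D_2(F_0)\ge-\int_{1/2}^1K_2\,d(F^{-1}-F_0^{-1}).\tag{2.6}$$

To treat $D_1$, suppose that $K_1>0$ and define
$$A(x)=\Big\{\frac{K_1(F_0(x))}{v_0(x)}\Big\}^{1/2},\qquad S(u)=\int_{1/2}^u\frac{\{(s-\frac12)K_1(s)\}^{1/2}}{q_0(s)}\,ds .$$
By (2.1), $A$ is nonincreasing and $S$ is convex. Since $A^2v_0\le P$ is integrable, $A(\infty)=0$. Expanding the square of $K_1(F)^{1/2}f/q_0(F)-Av^{1/2}$ gives
$$\frac{K_1(F)}{q_0(F)^2}\,f^2\ge2A\,S'(F)f-A^2v,$$
with equality when $F=F_0$. (Terms containing $f$ are read as zero where $f=0$.) Integrate, write $A(x)=\int_x^\infty(-A')$, and apply Tonelli's theorem:
$$D_1(F)\ge\int_0^\infty\{-2A'\,S(F)-A^2v\}\,dx,$$
again with equality at $F_0$. Here $A^2v$ is integrable by (2.5).

Now $-A'\ge0$ and $S(F)\ge S(F_0)+S'(F_0)w$, so
$$D_1(F)-D_1(F_0)\ge\int_0^\infty\{-2A'S'(F_0)-A^2\}\,w\,dx .$$
From the definitions,
$$A\,S'(F_0)=\frac{K_1(F_0)}{f_0},\qquad\frac{2A'}{A}=f_0\Big\{\frac{K_1'(F_0)}{K_1(F_0)}-\frac1{v_0}\Big\}.$$
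It follows that $-2A'S'(F_0)-A^2=-K_1'(F_0)$. Together with (2.6), this proves (2.3).

Finally let $K_1=K_0$. By (1.3), the right side of (2.3) is
$$-\tfrac12\int_0^\infty L_0'w\,dx=\tfrac12\int_0^\infty L_0w'\,dx=\tfrac14\Big(\int L_0\,dF-I_0\Big).$$
The boundary terms vanish along suitable sequences. Near zero, $|L_0w|\le Cx(\psi'+1)$, and $\liminf x\psi'=0$ because $\psi'$ is integrable there. Near infinity, (2.5) shows that $\psi^2w\to0$ and that $\psi'w$ is integrable. Lemma 2.1(ii) gives $\int L_0\,dF\ge I_0$, and (2.4) follows. Q.E.D.

REMARK. The choice $K_1=0$ gives the sufficient condition (1.4) of Wiens. For standard normal $F_0$, (2.4) reads $D(F)\ge\frac12(3-\int x^2dF)$, which yields the Chernoff–Savage inequality on rescaling. Completing a square against a total derivative is a classical device of the calculus of variations. The point here is the weight $u-\frac12$, which leaves a convex function of $F$.

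We turn to necessity, using the classical second-variation method of Jacobi. Put $j=\psi'/f_0=J_0'\circ F_0$ and, where $\psi'>0$, put $\tau=\psi''/\psi'$. We shall use the identity
$$\int\{(\sigma\zeta)'\}^2dx=\int(\sigma^2\zeta'^2-\sigma\sigma''\zeta^2)\,dx,\tag{2.7}$$
valid for $\sigma\in C^2$ and compactly supported $\zeta\in H^1$.

**LEMMA 2.2.** *Let $F_0$ be smooth and fix $0<a<b$. If $w=F-F_0$ vanishes on $[0,a]\cup[b,\infty)$, then as $\sup|w|\to0$,*
$$D(F)=I_0+\gamma(w)+2B(w)+o(1)\int_a^bw'^2dx,\tag{2.8}$$
*where*
$$B(w)=\int_0^\infty\{jw'^2+\tfrac12(\psi j'-j'')w^2\}\,dx.$$
*If $\psi'>0$ on the support of $w$, and $\eta=j^{1/2}w$, then*
$$B(w)=\int_0^\infty\{\eta'^2+\tfrac14(\psi^2-\tau^2)\eta^2\}\,dx,\qquad\gamma(w)=4\int_0^\infty P^{1/2}\eta'\,dx.\tag{2.9}$$

*Proof.* On $(\frac12,1)$, the function $q_F-q_0$ vanishes outside $(F_0(a),F_0(b))$. Integration by parts therefore gives
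$$D(F)-I_0=2\int_a^b\{J_0'(F_0+w)(f_0+w')^2-J_0'(F_0)f_0^2\}\,dx .$$
Expand by Taylor's theorem, noting that $J_0''(F_0)f_0=j'$ and $J_0'''(F_0)f_0^2=j''+\psi j'$. The linear terms $j'f_0w+2\psi'w'$ have integral $\gamma(w)/2$. The quadratic terms
$$jw'^2+2j'ww'+\tfrac12(j''+\psi j')w^2$$
have integral $B(w)$. The integrand is exactly quadratic in $w'$, so the remainder is uniformly $o(1)(w^2+w'^2)$. Poincaré's inequality now gives (2.8).

For (2.9), use (2.7) with $\sigma=j^{1/2}$ and $\zeta=w$, together with $j'/j=\tau+\psi$ and (1.3). Q.E.D.

We also need the oscillation theorem of Wintner (1949) and Leighton (1950). Let $p>0$ be $C^1$ and $g$ be continuous on an open interval. If $\int dx/p$ and $\int g\,dx$ both diverge to $+\infty$ at one endpoint, then every solution of $(p\zeta')'+g\zeta=0$ has zeros accumulating at that endpoint. We use the following consequence.

**(O)** *Under these conditions, $\int(p\zeta'^2-g\zeta^2)\,dx$ is negative definite on a two-dimensional space of $C_c^2$ functions. It therefore takes a negative value on the kernel of any linear functional.*

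To see this, take an arc of a nonzero solution between consecutive zeros and extend it by zero. It gives the form the value zero. Having corners, it cannot minimize the form on a slightly larger interval, so negative values occur there. Two such intervals may be chosen disjoint.

**THEOREM 2.3.** *Let $F_0$ be smooth. R-estimation has the saddle-point property locally if and only if $\psi'>0$ on $(0,\infty)$ and*
$$\int_0^\infty(\tau^2-\psi^2)\eta^2dx\le4\int_0^\infty\eta'^2dx\tag{2.10}$$
*for every $\eta\in C_c^2(0,\infty)$ with $\int_0^\infty P^{1/2}\eta'\,dx=0$.*

*Moreover, in any class $\mathcal F\ni F_0$ in which the saddle-point property fails for R-estimation,*
$$\inf_J\sup_{\mathcal F}V_R(J,F)>1/I_0.\tag{2.11}$$

*Proof. Necessity.* Assume the local property. Applying (2.8) to $F_0+tw$ shows that
$$B(w)\ge0\quad\text{for every test function with }\gamma(w)=0.\tag{2.12}$$
By (2.9), it remains only to prove that $\psi'>0$.

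If $\psi'(x_0)<0$, Poincaré's inequality makes $B$ negative definite on the functions supported close to $x_0$. This contradicts (2.12), so $\psi'\ge0$.

Suppose that $\psi'$ has a zero in $(0,\infty)$. Since $\psi'\not\equiv0$, some component of $\{\psi'>0\}$ has an endpoint $x_0\in(0,\infty)$. Use $t=|x-x_0|$ as coordinate in this component. As $\psi'$ is $C^2$ and has a minimum at $x_0$, we have $\psi'\le Ct^2$ for small $t$. By the Cauchy–Schwarz inequality,
$$\int_t^{t_0}s\tau^2ds\ge\frac{\left(\int_t^{t_0}\tau\,ds\right)^2}{\log(t_0/t)}\ge\{4-o(1)\}\log\frac1t\qquad(t\downarrow0).$$
With $\eta=t^{1/2}\zeta$, (2.7) and (2.9) give
$$B=\int(t\zeta'^2-g\zeta^2)\,dt,\qquad 4g=t\tau^2-t\psi^2-1/t .$$
Both $\int dt/t$ and $\int g\,dt$ diverge to $+\infty$ at $t=0$. So (O) contradicts (2.12).

*Sufficiency.* By (2.9) and density, (2.12) holds for all compactly supported $w\in H^1(0,\infty)$. Fix $(a,b)$. We claim that there are $N,c>0$ with
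$$B(w)+N\gamma(w)^2\ge c\int_a^bw'^2dx\qquad\text{for all }w\in H_0^1(a,b).\tag{2.13}$$

If not, there are $w_n$ with $\int w_n'^2=1$ and $B(w_n)+n\gamma(w_n)^2<1/n$. A subsequence converges, weakly in $H_0^1$ and uniformly, to some $w$ with $\gamma(w)=0$ and $B(w)\le0$. We have $w\ne0$, since otherwise $\liminf B(w_n)\ge\min_{[a,b]}j>0$.

Extended by zero, $w$ minimizes $B$ among compactly supported functions with $\gamma=0$. So for some constant $\mu$,
$$-(jw')'+\tfrac12(\psi j'-j'')w=\mu L_0'\quad\text{weakly on }(0,\infty).$$
In particular $\mu L_0'=0$ on $(b,\infty)$. Since $P$ is positive and integrable, it is not constant there, and (1.3) forces $\mu=0$. Uniqueness for linear differential equations now gives $w=0$. This contradiction proves (2.13).

For $F$ in the class (1.5) we have $0\le\gamma(w)\le C\delta$. By (2.8) and (2.13),
$$D(F)-I_0\ge\gamma(w)\{1-2N\gamma(w)\}+\{2c-o(1)\}\int_a^bw'^2dx,$$
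which is nonnegative when $\delta$ is small.

*The gap.* Take $F_1\in\mathcal F$ with $V_R(F_1)>1/I_0$. If (2.11) fails, there are $J_n$ of unit norm with $\sup_{\mathcal F}V_R(J_n,F)\to1/I_0$. After changes of sign, $\int J_nJ_0\to I_0^{1/2}$, so that $J_n\to J_0/I_0^{1/2}$ in $L^2$. Then $V_R(J_n,F_1)\to V_R(F_1)>1/I_0$, a contradiction. Q.E.D.

Condition (1.6) requires $\tau^2\le\Lambda^2$ pointwise. An averaged form of the same inequality is necessary.

**COROLLARY 2.4.** *Let $F_0$ be smooth, with $\psi'>0$ on $(0,\infty)$. If $\int v_0(\tau^2-\Lambda^2)\,dx$ diverges to $+\infty$ at zero or at infinity, then the saddle-point property of R-estimation fails, even locally. This happens in particular if $\liminf|\tau|/\Lambda>1$ at either end.*

*Proof.* For $\sigma=v_0^{1/2}$, differentiation gives $\sigma''/\sigma=\frac14(\psi^2-\Lambda^2)$. With $\eta=\sigma\zeta$, (2.7) and (2.9) yield
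$$B=\int_0^\infty v_0\{\zeta'^2-\tfrac14(\tau^2-\Lambda^2)\zeta^2\}\,dx .$$
Since $\int dx/v_0$ diverges at both ends, (O) contradicts (2.12). The last assertion holds because $\int v_0\Lambda^2dx$ also diverges at both ends. Q.E.D.

### 2.3. Condition (1.6) versus Condition (1.4)

**THEOREM 2.5.** *Let $F_0$ be smooth, with $\psi$ nondecreasing.*

(a) *If (1.4) holds with $\mathcal F=\mathcal F^*$, then $L_0$ is concave on $(0,\infty)$.*

(b) *Condition (1.6) holds if either* (i) *$L_0$ is concave on $(0,\infty)$, or* (ii) *$L_0'<0$ and $0\le L_0''\le-L_0'/x$ on $(0,\infty)$.*

*Proof.* (a) Let $F_t=F_0+tw$, where $w$ is a test function with $\gamma(w)=0$. By (1.3),
$$\int_0^1K_0\,dF_t^{-1}=\int K_0(F_t)\,dx=I_0+t^2\int_0^\infty\frac{L_0''w^2}{2f_0}\,dx+o(t^2).\tag{2.14}$$
If $L_0''>0$ somewhere, a nonzero such $w$ supported there violates (1.4).

(b) We first show that $\psi'>0$ and $\tau\le\Lambda$. In case (i), $K_0$ is concave, nonnegative and not identically zero. It is therefore positive, and $K_0(u)/(u-\frac12)$ is nonincreasing, which says that $\tau\le\Lambda$. In case (ii), $P$ is strictly decreasing and integrable, so $P>0$ and $\tau<\psi$.

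Put $\Gamma=\Lambda+\psi$ and $Z=P+P'/\Gamma$. The remaining inequality $\tau\ge-\Lambda$ says that $Z\ge0$. This is clear where $L_0'\ge0$. In both cases $\{L_0'<0\}$ is a half-line extending to infinity. Using $\Gamma'=2\psi'-(\Lambda-\psi)\Lambda$ and (1.3), we find there
$$Z'=\frac{P'}{\Gamma^2}\,E,\qquad E=2\Lambda^2-2\psi'+\Gamma\,\frac{L_0''}{L_0'} .$$
It suffices to show that $E\ge0$. Then $Z$ is nonincreasing on the half-line and integrable at infinity, hence nonnegative.

*Case* (i). Here $L_0''/L_0'\ge0$ on the half-line, so we need only $\psi'\le\Lambda^2$. Put $M=v_0/f_0$ and $A^2=P/v_0$. Then $\psi'=A^2M$, the function $A$ is nonincreasing, and $M'=1+\psi M=\Lambda M$ is increasing. Thus
$$\psi(x)\ge A(x)^2\int_0^xM\,dy\ge\frac{A(x)^2M(x)^2}{2M'(x)} .$$
It follows that $M''=\psi'M+\psi M'\ge\frac32A^2M^2$, that is, $(M'^2)'\ge A^2(M^3)'$. Integrating, and using the monotonicity of $A$ again, gives $M'^2\ge A^2M^3$. This is $\Lambda^2\ge\psi'$.

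*Case* (ii). Since $|L_0'|$ is nonincreasing and $1-F_0\le f_0/\psi$,
$$P(x)=\tfrac12\int_x^\infty|L_0'|f_0\,dy\le\frac{|L_0'(x)|f_0(x)}{2\psi(x)} .$$
So $\psi''=\psi\psi'+\frac12L_0'\le0$, and therefore $\psi'\le\psi/x$. With $s=x\psi$ and $\lambda=x\Lambda$, we obtain
$$x^2E\ge2\lambda^2-\lambda-3s .$$
For $0<y<x$ we have $f_0(y)\le f_0(x)e^{\psi(x)(x-y)}$. Integrating over $y$ gives
$$\Lambda\ge\frac{\psi}{1-e^{-x\psi}},\qquad\text{that is,}\qquad\lambda\ge\frac s2+\frac s2\coth\frac s2\ge\frac s2+1 .\tag{2.15}$$
At $\lambda=1+s/2$, the expression $2\lambda^2-\lambda-3s$ equals $\frac12(s-1)(s-2)$. This is at least $-\frac18$, and is negative only for $1<s<2$. In that range $\frac s2\coth\frac s2>1.08$ and $4\lambda-1\ge5$, so the expression is larger by at least $0.4$. Thus $E\ge0$. Q.E.D.

REMARK. The bound (2.15) uses only that $\psi$ is positive and nondecreasing on $(0,\infty)$. A simple sufficient condition for (1.6) is therefore
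$$\psi'>0\quad\text{and}\quad|\psi''/\psi'|\le\max(\psi,1/x)\quad\text{on }(0,\infty).\tag{2.16}$$

## 3. EXAMPLES

**EXAMPLE 3.1** (Two families with exact thresholds).

(a) Let $f_0\propto\exp(-|x|^\alpha/\alpha)$ with $\alpha>1$. *The saddle-point property of R-estimation is universal if and only if $\alpha\le3$.* Here $\tau=(\alpha-2)/x$, so (2.16) holds for $\alpha\le3$. For $\alpha>3$, Corollary 2.4 applies at zero, where $x\Lambda\to1$.

(b) Let $f_0\propto\operatorname{sech}^\alpha x$ with $\alpha>0$. *The property is universal if and only if $\alpha\ge2$.* Here $\psi=\alpha\tanh x$ and $\tau=-2\tanh x$, so (2.16) holds for $\alpha\ge2$. For $\alpha<2$, Corollary 2.4 applies at infinity, where $\Lambda\to\alpha$. The logistic distribution ($\alpha=2$) is thus exactly on the boundary, and the hyperbolic secant distribution ($\alpha=1$) fails.

Taking $\alpha$ just beyond either threshold shows that $\Lambda$ in (1.6) cannot be replaced by $c\Lambda$ for any $c>1$.

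**EXAMPLE 3.2** (Moment classes). Let $\mathcal M_r=\{F:\int|x|^rdF\le c\}$, where $c>0$. The case $r=2$ of the next result is the Chernoff–Savage theorem, and the cases $r\ge1$ can also be obtained from (1.4).

**THEOREM 3.1.** *R-estimation has the saddle-point property in $\mathcal M_r$ for every $r>0$. For $r<1$, condition (1.4) fails in $\mathcal M_r$.*

*Proof.* For $\kappa>0$, the functional $\int(4y'^2+\kappa|x|^ry^2)\,dx$ has a unique positive minimizer subject to $\int y^2=1$. This is the ground state for a potential tending to infinity (Reed and Simon 1978, Chapter XIII), and it is even. By scaling, choose $\kappa$ so that $f_0=y^2$ has absolute $r$th moment $c$. Since $I(F)=4\int\{(f^{1/2})'\}^2dx$, this $F_0$ is least informative in $\mathcal M_r$.

The eigenvalue equation reads
$$L_0=-4y''/y=\text{const}-\kappa|x|^r .$$
So $F_0$ is smooth, and $P=\frac12(L_0+\psi^2)f_0$ is integrable. By (1.3), $P$ is strictly decreasing on $(0,\infty)$, hence positive. Theorem 2.5(b) applies, through (i) if $r\ge1$ and through (ii) if $r<1$. Theorem 2.2 then gives the first assertion.

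If $r<1$, then $L_0''>0$. The distributions $F_t$ in (2.14) have absolute $r$th moment $c$, because $\gamma(w)=0$, and they violate (1.4). Q.E.D.

**EXAMPLE 3.3** (Hellinger neighbourhoods). R-estimation is minimax in the contamination, Kolmogorov and Lévy neighbourhoods of the normal treated in the papers cited in Section 1. Let $\phi$ be the standard normal density, and consider instead
$$\mathcal H_\rho=\Big\{F:\int(f\phi)^{1/2}dx\ge\rho\Big\},\qquad0<\rho<1 .$$

**THEOREM 3.2.** *For every $\rho\in(0,1)$, Fisher information is minimized in $\mathcal H_\rho$ at a smooth, strongly unimodal $F_0$. Nevertheless $\inf_J\sup_{\mathcal H_\rho}V_R(J,F)>1/I_0$.*

*Proof.* For $k>0$, let $f_0^{1/2}$ be the convolution of $\phi^{1/2}$ with $e^{-k|x|/2}$, normalized in $L^2$. It is infinitely differentiable, and it is log-concave as a convolution of log-concave functions (Ibragimov 1956). Also $|\psi|\le k$, whence $f_0\le k/2$.

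The affinity $\int(f_0\phi)^{1/2}$ is continuous in $k$. It tends to $0$ as $k\to0$, by the last bound, and to $1$ as $k\to\infty$. Choose $k$ to make it equal to $\rho$.

The kernel is a multiple of the Green function of $k^2-4\,d^2/dx^2$. Hence, for some $c>0$,
$$\omega:=L_0+k^2=c\,(\phi/f_0)^{1/2}.$$
For $F\in\mathcal H_\rho$, the Cauchy–Schwarz inequality gives
$$\int\omega\,dF\ge\frac c\rho\Big\{\int(f\phi)^{1/2}dx\Big\}^2\ge c\rho=\int\omega\,dF_0.$$
By Lemma 2.1, $F_0$ is least informative.

Now let $F_t=F_0+tw+t^2z$, where $w$ and $z$ are test functions and $\gamma(w)=0$. Put $H(w)=\frac18\int_0^\infty\omega w'^2/f_0\,dx$. Taylor expansion and (2.8) give
$$c\Big\{\int(f_t\phi)^{1/2}dx-\rho\Big\}=t^2\{\gamma(z)-2H(w)\}+o(t^2),$$
$$D(F_t)-I_0=t^2\{\gamma(z)+2B(w)\}+o(t^2).$$
Suppose that $B(w)+H(w)<0$. Since $L_0$ is not constant, we can choose $z$ with $2H(w)<\gamma(z)<-2B(w)$. For small $t\ne0$ we then have $F_t\in\mathcal H_\rho$ and $0<D(F_t)<I_0$, and (2.11) finishes the proof.

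To find $w$ we examine the tail. Since $\omega'/\omega=-\frac12(x-\psi)$,
$$P'=-\tfrac14(x-\psi)\,\omega f_0,\qquad(\omega f_0)'=-\tfrac12(x+\psi)\,\omega f_0 .$$
Both $\omega f_0$ and $P=\frac12(\omega-k^2+\psi^2)f_0$ tend to zero as $x\to\infty$. L'Hôpital's rule gives $\omega\sim2\psi'$, and so $\tau=\psi+P'/P\sim-x/2$.

Fix $\xi\in C_c^2(\mathbb R)$, and for large $n$ put $w_n(x)=j(x)^{-1/2}\,\xi\big(n(x-n)/2\big)$. From (2.9), and from $j^{1/2}w'=\eta'-\frac12(\tau+\psi)\eta$, we get
$$\frac2n\{B(w_n)+H(w_n)\}\to\int\Big\{\xi'^2-\tfrac14\xi^2+\tfrac14\big(\xi'+\tfrac12\xi\big)^2\Big\}=\frac54\int\xi'^2-\frac3{16}\int\xi^2 .$$
The limit is negative if $\xi\neq0$ is sufficiently dilated. Two of the $w_n$ with large indices and disjoint supports then span a plane on which $B+H$ is negative definite. This plane contains a $w\ne0$ with $\gamma(w)=0$. Q.E.D.

**EXAMPLE 3.4** (The size of the failure). *For every $C$ there is a smooth, strongly unimodal $F_0$ such that $\sup_{\mathcal F^*}V_R(J,F)\ge C/I_0$ for all $J$.*

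Take $0<2\epsilon<\delta<\frac18$. Let $\psi$ be infinitely differentiable, odd and nondecreasing, with
$$\psi=0\text{ on }[0,1],\qquad\psi'\ge1/(3\epsilon)\text{ on }[1+\epsilon,1+2\epsilon],\qquad\psi=1\text{ on }[1+3\epsilon,\infty).$$
Then $I_0\le1$, and $I_0\to\frac12$ as $\epsilon\to0$. Any $F$ giving mass at least $3\epsilon$ to $\{1+\epsilon\le|x|\le1+2\epsilon\}$ has $\int L_0\,dF\ge1$, and so belongs to $\mathcal F^*$.

Let $\beta$ be an infinitely differentiable function supported in $(-\epsilon,3\epsilon)$, with $0\le\beta\le2$ and $\beta=2$ on $[0,2\epsilon]$. For $s\in[\frac12+\delta,\frac12+2\delta]$, define a symmetric $F_s$ through its density-quantile function
$$q_s(u)=\kappa_s(1-u)+\beta(u-s),\qquad\tfrac12\le u\le1.$$
The constant $\kappa_s$ is determined by $F_s^{-1}(s)=\int_{1/2}^sdu/q_s=1+\epsilon$. It is continuous in $s$ and at most $8\delta$. The quantiles of $F_s$ of orders between $s$ and $s+2\epsilon$ lie in $[1+\epsilon,1+2\epsilon]$, so $F_s\in\mathcal F^*$.

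Let $\pi$ be a $C^1$ probability density supported in the range of $s$, and put $\bar q=\int q_s\,\pi(s)\,ds$. Young's inequality gives
$$\|\bar q'\|_2\le8\delta+8\sqrt2\,\epsilon\,\|\pi'\|_2 .$$
For any $J$, the mean value theorem provides an $s$ with $\int Jq_s'=\int J\bar q'$. For this $s$ we have $V_R(J,F_s)\ge\|\bar q'\|_2^{-2}$. Choosing first $\delta$ and then $\epsilon$ small proves the assertion.
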